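# A Short Proof of the Asymptotic Optimality of Model Selection with Right Censored Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keleş, van der Laan and Dudoit (2003) showed that cross-validation with an inverse probability of censoring weighted loss performs asymptotically as well as an oracle selector. We prove their theorem, with its rates for both quadratic and general loss functions, in about a page. Earlier arguments bound the sampling error and the error in the estimated weights separately. Here one elementary inequality for a single observation controls both, and the inequalities of Jensen and Markov finish the proof. We make explicit two boundedness conditions on which the original proof also relies, and show that the theorem is false without either one.

## 1 Introduction

Predictors of survival are often chosen from a large collection by cross-validation. Under right censoring the loss of a predictor is not observed for every subject. A standard remedy is to weight each uncensored subject by the inverse of its estimated probability of being uncensored (Robins and Rotnitzky 1992). Theorem 1 of Keleş, van der Laan and Dudoit (2003), henceforth KLD, justifies this practice by bounding the difference in risk between the selected predictor and the best one in the collection.

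The purpose of this paper is to give a simpler proof of that theorem. All references to KLD are to the working paper. We first describe the existing proofs, and then the ideas that we borrow.

### 1.1 Oracle inequalities with an estimated loss function

KLD split the risk difference into an empirical process term and a bias term due to the estimated weights. They bound the first by Bernstein's inequality over a shrinking set of candidates, and the second by the Cauchy–Schwarz inequality. The resulting bound is implicit and is solved by iterating on the rate.

The closest later work is van der Laan and Dudoit (2003), which gives a finite sample inequality for losses with a nuisance parameter. It avoids the iteration by comparing the true excess risk with a multiple of the empirical one, a device also found in Györfi et al. (2002, Chapter 7). It retains Bernstein's inequality and a separate analysis of the nuisance terms. For a known loss, van der Vaart, Dudoit and van der Laan (2006) reduce this approach to a maximal inequality. Their bound of the variance by the mean does not carry over directly to estimated weights, under which an excess loss can have negative mean.

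A modular route is given by Foster and Syrgkanis (2023) and L. van der Laan (2026). In the latter account, a basic inequality, a uniform local concentration bound and a fixed point argument control the regret under the estimated loss. A further inequality transfers the result to the true loss.

The proof below has no decomposition into sampling and nuisance terms, no appeal to Bernstein's inequality or a maximal inequality, no localization and no transfer step. The two classes of loss functions are handled by the same inequality.

### 1.2 Exponential moment arguments

Bounding an exponential moment of the empirical excess loss is a standard method when the loss is known. See Zhang (2006), Catoni (2007), van Erven et al. (2015) and Grünwald, Pérez-Ortiz and Mhammedi (2023). The use of convexity to pass such a bound to an average of dependent sums goes back to Hoeffding (1963, Section 5).

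What we add is to put the *estimated* weight inside the exponential while centering at the *true* risk. The error in the weight then appears as a single cross term. Apart from the squared error itself, this costs only a second copy of the quadratic term already present in the expansion of the exponential. This step, display (9), does the work of both the Bernstein and the Cauchy–Schwarz lemmas of KLD. We have not found this argument in the literature.

### 1.3 Outline of the paper

Section 2 fixes notation and Section 3 states the theorem. Section 4 gives two examples concerning its assumptions, which are not needed for the proof. Section 5 contains the entire proof, and Section 6 records some by-products.

## 2 Model selection with right censored data

**Data structure and model.** The full data $X\sim F$ consist of a survival time $T$ and a covariate history up to $T$, including baseline covariates $W$. Let $C$ be a censoring time and $\Delta=I(T\le C)$. For each of $n$ independent copies of $(X,C)$ we observe $\min(T,C)$, $\Delta$ and the history up to $\min(T,C)$. We write $Ff=\int f\,dF$ and
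$$g(X)=\bar G(T\mid X)=\Pr(C\ge T\mid X)=E[\Delta\mid X].$$
KLD assume coarsening at random, which makes $g$ estimable. It plays no further role here.

**Parameter of interest.** Given a loss function $L$, the parameter $\psi_0$ minimizes the risk $FL(\cdot,\psi)$. The minimum is denoted by $\theta_{opt}$.

**Risk estimation with the observed data.** Let $S_n\in\{0,1\}^n$ be independent of the data. Each value $s$ in its support defines a validation sample $\{i:s_i=1\}$ of size $m=np\ge1$, where $p$ may depend on $n$. The other observations form the training sample. We write $E_s$ for the average over $s$ under the law of $S_n$, with the data held fixed.

From the training sample of split $s$ we compute candidates $\psi_{k,s}$, $k=1,\dots,K=K(n)$, and an estimator $g_s(X)=\bar G^0_{n,s}(T\mid X)$ of $g$. The selector $\hat k$ minimizes
$$\hat\theta(k)=E_s\,\frac1m\sum_{i:s_i=1}\frac{\Delta_i}{g_s(X_i)}\,L(X_i,\psi_{k,s}).\tag{1}$$
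Censored observations have weight zero, and ties are broken by a fixed rule.

**Benchmark for $\hat k$.** The excess loss and the conditional excess risk of candidate $k$ are
$$\ell_{k,s}(X)=L(X,\psi_{k,s})-L(X,\psi_0),\qquad d_k=E_sF\ell_{k,s}.$$
In the notation of KLD, $d_k=\tilde\theta_{n(1-p)}(k)-\theta_{opt}$. The oracle selector $\tilde k$ minimizes $d_k$.

## 3 Asymptotic optimality result

Assumptions A.1–A.5 below are those of KLD. Two points that they leave implicit need to be stated.

First, A.1 bounds the excess loss in absolute value. KLD display it without the absolute value but use the two-sided bound in their Lemmas 3 and 6.

Second, their Lemmas 3, 5, 6 and 8 use that $g_{S_n}>\delta/2$, uniformly in $X$, with probability tending to one. This does not follow from A.1–A.5. Since they have boundedly many splits, each with probability bounded away from zero, it implies the weaker condition A.6 that we use.

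Thus we assume no more than the original proof does, and Section 4 shows that neither condition can be omitted.

**Theorem 1** (Keleş, van der Laan and Dudoit). *Let $M_1,M_2,\delta,\gamma$ be positive constants and $R=R(n)$ a positive deterministic sequence. Consider the assumptions*

- *A.1. $|\ell_{k,s}|\le M_1$ $F$-a.e., for all $k,s$, almost surely;*
- *A.2. $F\ell_{k,s}^2\le M_2F\ell_{k,s}$ for all $k,s$, almost surely;*
- *A.3. $g>\delta$ $F$-a.e.;*
- *A.4. $d_{\tilde k}=O_P(1/R)$;*
- *A.5. $\varepsilon\equiv\sqrt{E_sF(g_s-g)^2}=O_P(\rho)$, where $\rho=\max\left(\dfrac{\log K}{m^{0.5}},\dfrac1{R^{0.5}m^{\gamma}}\right)$;*
- *A.6. the largest weight $\Delta_i/g_s(X_i)$ appearing in (1) is $O_P(1)$.*

***(I) Quadratic loss functions.*** *Under A.1–A.6,*
$$d_{\hat k}\le d_{\tilde k}+O_P(H(n)),\tag{2}$$
*where*
$$H(n)=\max\left(\frac{\log^{1.5}K}{R^{0.25}m^{0.75}},\ \frac{\log^2K}{m},\ \frac{\log K}{R^{0.5}m^{0.5}},\ \frac{\log^{0.5}K}{R^{0.75}m^{0.25+\gamma}},\ \frac1{Rm^{\gamma}}\right).\tag{3}$$
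*If, for some $\alpha>0$,*
$$\frac{\log K}{m^{0.5}}=O\left(\frac1{R^{0.5}m^{\alpha}}\right),\tag{4}$$
*then $H(n)=O(R^{-1}m^{-\min(\alpha,\gamma)})$. If in addition*
$$\frac1{R\,m^{\min(\alpha,\gamma)}\,d_{\tilde k}}=o_P(1),\tag{5}$$
*then*
$$d_{\hat k}/d_{\tilde k}\to1\quad\text{in probability.}\tag{6}$$

***(II) General loss functions.*** *Without A.2, the bound (2) holds with $H(n)=\rho$. Under (4), $H(n)=O(R^{-0.5}m^{-\min(\alpha,\gamma)})$, and (6) holds if in addition*
$$\frac1{R^{0.5}m^{\min(\alpha,\gamma)}\,d_{\tilde k}}=o_P(1).\tag{7}$$

KLD write the remainder in (2) as $O_{P^-}(H(n))$, meaning $O_P(C(n)H(n))$ for every deterministic $C(n)\to\infty$. This follows from (2).

Assumption A.6 can be enforced by truncating the weights.

**Corollary 1.** *Fix $0<\eta\le\delta$ and compute (1) with $\max(g_s,\eta)$ in place of $g_s$. For the resulting selector, Theorem 1 holds without A.6.*

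## 4 Two examples

Both examples have a single split with $n=2m$ and no censoring, so that $g\equiv1$ and A.3 holds. Let $W$ be uniform on $[0,1)$ and independent of $Z=\log T$, where $Z\ge-1$, $EZ=0$ and $EZ^2=\sigma^2<\infty$. For the loss $(Z-\psi(W))^2$ we have $\psi_0=0$. A nonrandom candidate with $0\le\psi\le1$ satisfies
$$\ell=\psi^2-2Z\psi\le3,\qquad F\ell=F\psi^2,\qquad F\ell^2\le(1+4\sigma^2)F\ell .$$
Hence A.2 and the upper half of A.1 hold.

Take $\psi_1\equiv m^{-2/5}$, $R=m^{4/5}$ and $\alpha=\gamma=1/20$. In both examples $K\le m+1$, and $\tilde k=1$ for large $m$. Therefore A.4, (4) and (5) hold.

**A.6 cannot be omitted.** Let $Z=\pm1$ with equal probability, $K=2$ and $\psi_2\equiv1$, so that A.1 holds. Let $\bar G^0_{n,s}(t\mid X)$ equal $m^{-2}$ if $t>1$ and $W\le m^{-9/10}$, and equal 1 otherwise. Then $\varepsilon^2\le m^{-9/10}\le\rho^2$, so A.5 holds.

With probability tending to one, some validation observation has $Z=1$ and $W\le m^{-9/10}$. It contributes $-m^2(1-m^{-2/5})^2$ to $m\{\hat\theta(2)-\hat\theta(1)\}$, while every other observation contributes at most 4. Thus $\Pr(\hat k=2)\to1$. Since $d_2/d_1=m^{4/5}$, both (2) and (6) fail.

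**A one-sided bound in A.1 is not enough.** Let $g_s\equiv1$, so that A.5 and A.6 hold. Let $\Pr(Z>t)=(t+3/2)^{-3}$ for $t\ge-1/2$. Partition $[0,1)$ into $J=\lceil m^{3/4}\rceil$ equal intervals and let $\psi_2,\dots,\psi_{J+1}$ be their indicators, each with $d_k=1/J$.

The validation sum of the excess loss of $\psi_1$ is $m^{1/5}+O_P(m^{1/10})$. With probability tending to one, the largest validation value of $Z$ exceeds $m^{3/10}$. The number of other validation observations in its interval is binomial with parameters $m-1$ and $1/J$, hence $O_P(m^{1/4})$. The validation sum for that interval is then at most $1-2m^{3/10}+O_P(m^{1/4})$. Thus $\Pr(\hat k\ne1)\to1$. Since $d_k/d_1=m^{4/5}/J\to\infty$ for $k\ne1$, both (2) and (6) fail.

## 5 Proof of Theorem 1 and Corollary 1

**Proof of Corollary 1.** By A.3, for $0<\eta\le\delta$,
$$|\max(g_s,\eta)-g|\le|g_s-g|\quad F\text{-a.e.}\tag{8}$$
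Truncation therefore preserves A.5. The truncated weights are at most $1/\eta$, so Theorem 1 applies. □

**Proof of Theorem 1.** Put $D=d_{\hat k}-d_{\tilde k}\ge0$. We may assume $K\ge2$, since otherwise $D=0$.

In proving (2) we may also assume that $g_s\ge\eta$ for a constant $\eta\in(0,\delta]$. Indeed, using $\max(g_s,\eta)$ in (1) preserves A.5 by (8), and changes $\hat k$ only if some weight exceeds $1/\eta$. By A.6, the upper limit of the probability of that event can be made arbitrarily small by the choice of $\eta$.

Let $\lambda\in(0,\eta/(2M_1)]$ be deterministic. Fix two candidates $j,k$ and a split $s$, and condition on its training sample. Set
$$f=\ell_{j,s}-\ell_{k,s},\qquad u=\lambda f/g_s,$$
so that $|u|\le\lambda|f|/\eta\le1$ by A.1. We use $e^{-t}\le1-t+t^2$ for $|t|\le1$, then $g_su=\lambda f$, and then $yz\le y^2+z^2$. For a validation observation these give
$$
\begin{aligned}
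E[e^{-\Delta u}\mid X]&\le1-gu+u^2\\
&=1-\lambda f+(g_s-g)u+u^2\\
&\le1-\lambda f+2\lambda^2\eta^{-2}f^2+(g_s-g)^2 .
\end{aligned}\tag{9}
$$
Integrate over $X$, apply $1+t\le e^t$, and multiply over the $m$ independent validation observations. We obtain $Ee^{mU_{jk,s}}\le1$, conditionally and hence unconditionally, where
$$U_{jk,s}=\lambda Ff-\frac\lambda m\sum_{i:s_i=1}\frac{\Delta_if(X_i)}{g_s(X_i)}-2\lambda^2\eta^{-2}Ff^2-F(g_s-g)^2 .$$

Write $v_{jk}=E_sF(\ell_{j,s}-\ell_{k,s})^2$. The average of $U_{jk,s}$ over the splits is
$$U_{jk}=\lambda(d_j-d_k)-\lambda\{\hat\theta(j)-\hat\theta(k)\}-2\lambda^2\eta^{-2}v_{jk}-\varepsilon^2 .$$
By Jensen's inequality, $Ee^{mU_{jk}}\le E_sEe^{mU_{jk,s}}\le1$, so $E\sum_{j,k}e^{mU_{jk}}\le K^2$. By Markov's inequality, for any $x>0$, with probability at least $1-e^{-x}$ every $U_{jk}$ is at most $(2\log K+x)/m$. On this event take $(j,k)=(\hat k,\tilde k)$. Since $\hat\theta(\hat k)\le\hat\theta(\tilde k)$,
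$$D\le\frac{2\lambda}{\eta^2}\,v_{\hat k\tilde k}+\frac1\lambda\left(\varepsilon^2+\frac{2\log K+x}{m}\right).\tag{10}$$
As $K\ge2$, we have $(2\log K+x)/m\le3(1+x)\rho^2$. Together with A.5 this shows that, for any deterministic sequence $\lambda=\lambda(n)$ in the permitted range,
$$D\le2\lambda\eta^{-2}v_{\hat k\tilde k}+O_P(\rho^2/\lambda).\tag{11}$$
It remains to choose $\lambda$.

### 5.1 CASE I: Proof for quadratic loss functions

Let $r=R^{-1/2}$ and $c=\min\{\eta/(2M_1),\,\eta^2/(8M_2)\}$. By A.2,
$$v_{\hat k\tilde k}\le2M_2(d_{\hat k}+d_{\tilde k})=2M_2D+4M_2d_{\tilde k}.$$
Substitute this in (11). For $\lambda\le c$ the coefficient of $D$ on the right is at most $1/2$, so A.4 gives $D=O_P(\lambda r^2+\rho^2/\lambda)$. The choice $\lambda=c\rho/\max(\rho,r)$ yields
$$D=O_P\big(\max(\rho^2,\rho r)\big).\tag{12}$$

To compare this with (3), write $a=m^{-1/2}\log K$ and $b=rm^{-\gamma}\le r$. Then $\rho=\max(a,b)$ and
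$$\max(\rho^2,\rho r)=\max(a^2,ar,br)\le\max\big(a^{3/2}r^{1/2},\,a^2,\,ar,\,(ar)^{1/2}b,\,br\big)=H(n),$$
which proves (2). Under (4), both $a$ and $b$ are $O(rm^{-\min(\alpha,\gamma)})$, so each of the five terms is $O(r^2m^{-\min(\alpha,\gamma)})$. Then (5) gives $D/d_{\tilde k}=o_P(1)$, which is (6).

### 5.2 CASE II: Proof for general loss functions

By A.1, $v_{\hat k\tilde k}\le4M_1^2$. For those $n$ with $\rho\le1$, taking $\lambda=\eta\rho/(2M_1)$ in (11) gives $D=O_P(\rho)$. For the remaining $n$, A.1 gives $D\le2M_1\le2M_1\rho$ directly. This proves (2). Under (4), $\rho=O(R^{-0.5}m^{-\min(\alpha,\gamma)})$, and (7) gives $D/d_{\tilde k}=o_P(1)$. □

## 6 Discussion

We have derived the theorem of KLD from the pointwise bound (9). The argument uses no restriction on the number of splits or on their probabilities. When $g_s\ge\eta$, it also gives the finite sample inequality (10) with explicit constants.

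For $K\ge2$, the sequence $\rho$ enters (11) only through $\varepsilon^2+(\log K)/m=O_P(\rho^2)$. Hence (12) and the bound $D=O_P(\rho)$ of Case II hold for any deterministic $\rho$ with this property. With a known censoring mechanism, for example, one may take $\rho=\sqrt{(\log K)/m}$. This recovers the dependence on $K$ familiar from van der Laan and Dudoit (2003) and van der Vaart, Dudoit and van der Laan (2006), and we do not claim these rates as new.

The doubly robust criterion discussed at the end of KLD is not part of their Theorem 1, and we have not treated it.
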